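# Linear Descriptions of Optimal Regions for Binary Search Trees: the Exponent Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract** *The optimal region of a binary search tree (BST) is the set of nonnegative key weights for which the tree is optimal. With auxiliary variables, dynamic programming describes all optimal regions for n keys by $O(n^3)$ linear inequalities. We determine the smallest possible exponent. We construct one system of $n^{2+o(1)}$ inequalities that describes all regions exactly, and thereby obtain a polyhedral version of the Knuth–Yao speedup. We also prove, without any complexity assumption, that the region of some single tree needs $n^{2-o(1)}$ inequalities, whatever auxiliary variables are used. Both bounds hold for the convex hull of the level vectors plus the nonnegative orthant. The lower bound also holds for the convex hull itself.*

## 1 Introduction

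Consider the BSTs on the keys $1,\dots,n$ and a weight $\boldsymbol w=(w_1,\dots,w_n)\ge\boldsymbol 0$. The *level vector* $\boldsymbol l(T)=(l_1,\dots,l_n)$ lists the distances of the keys from the root of $T$, and $\mathcal L_n$ denotes the set of these vectors. Put $E(T,\boldsymbol w)=\boldsymbol l(T)\cdot\boldsymbol w$ and $\mathrm{opt}(\boldsymbol w)=\min_TE(T,\boldsymbol w)$. Onishi and Hoshi [7] studied the *optimal regions*

$$R(T)=\{\boldsymbol w\ge \boldsymbol 0\mid E(T,\boldsymbol w)=\mathrm{opt}(\boldsymbol w)\}.$$

The subdivision into these regions is recorded by either of two mutually dual polyhedra:

$$P_n=\mathrm{conv}(\mathcal L_n)+\mathbb R^n_{\ge0},\qquad Q_n=\{(\boldsymbol w,\tau)\mid \boldsymbol w\ge\boldsymbol 0,\ \tau\le\mathrm{opt}(\boldsymbol w)\}.$$

In [7] the regions are computed from the convex hull of exponentially many points, and it is observed that rotations do not account for all their facets. We ask how short a complete linear description can be. The standard measure is the *extension complexity* $\mathrm{xc}(P)$ of a polyhedron $P$ [10]. It is the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto $P$.

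The method of Martin, Rardin and Campbell [6] turns the cubic dynamic program for optimal BSTs into a description of $P_n$ of size $O(n^3)$. Golinsky's linear program, studied by Sadeh, Kaplan and Zwick [8] for search trees on trees, also has cubic size for BSTs. For Huffman trees, where the order of the keys is free, Kaibel and Pashkovich [2] obtained size $O(n\log n)$. We know of no published subcubic upper bound or superlinear lower bound for $\mathrm{xc}(P_n)$.

Two problems arise. First, Knuth [4] and Yao [11] compute $\mathrm{opt}(\boldsymbol w)$ in $O(n^2)$ time by discarding roots, but the discarded roots depend on $\boldsymbol w$. Can one fixed linear system make the same saving? A fast algorithm does not guarantee this: the spanning tree polytope needs nearly cubic size [12]. Second, $P_n$ has only dimension $n$. Can it be described in nearly linear size, as for Huffman trees?

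We answer yes to the first problem and no to the second. Logarithms are to base 2, and $\psi(n)=\sqrt{\log n\log\log n}$. We prove that **each of $\mathrm{xc}(P_n)$, $\mathrm{xc}(Q_n)$ and $\max_T\mathrm{xc}(R(T))$ lies between**

$$n^2\,2^{-O(\psi(n))}\quad\text{and}\quad n^2\,2^{O(\psi(n))}.$$

In section 2, we prove the upper bound through a decomposition theorem for Monge matrices. Distant blocks share their nonnegative factors, and the resulting error is absorbed where there is slack. Sharing of this kind was used for polygons and random polytopes by Shitov [9] and by Kwan, Sauermann and Zhao [5]. Here a truncation allows it to be repeated recursively.

In section 3, we prove the lower bound. We construct $n^{2-o(1)}$ simultaneously optimal trees and realize on them a large-alphabet version of the matrix of Fiorini et al. [1]. The last counting step adapts the induction of Kaibel and Weltge [3]. Matrices of small rank and nearly full nonnegative rank are known from [5]; the main task here is to produce such a matrix from search trees.

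In section 4, we give consequences for adjacency and for general Knuth–Yao recurrences.

## 2 Construction of a Nearly Quadratic Description

A matrix $A$ is *Monge* if $A(i,k)+A(i',k')\le A(i,k')+A(i',k)$ whenever $i<i'$ and $k<k'$. Write $[m]=\{1,\dots,m\}$.

A *box* is a product $I\times K\times J$ of integer intervals. A *triple* $F=(A,B,C)$ on the box consists of matrices on $I\times K$, $K\times J$ and $I\times J$. Put

$$\Sigma F(i,k,j)=A(i,k)+B(k,j)+C(i,j),$$

and let $F\wedge x$ be the entrywise minimum of $F$ and the number $x$.

A function on the box is *local* if it equals $\Sigma F$ for some $F\ge0$. Nonnegative constants are local. On a box of side $m$, the local functions are the nonnegative combinations of the indicators of the $3m^2$ axis-parallel lines.

A pair $(F,\eta)$ is *admissible* if $\eta>0$, $F\ge0$, $A$ and $B$ are Monge, and $\Sigma F\ge\eta$. Its *excess* is

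$$g=\Sigma(F\wedge4\eta)-\eta .$$

Admissibility implies $\Sigma(F\wedge\eta)\ge\eta$, so $g\ge0$. Also $11\eta-g=\Sigma\big(4\eta-(F\wedge4\eta)\big)$ is local.

### 2.1 Opposed boxes

Boxes $U=I\times K\times J$ and $U'=I'\times K'\times J'$ are *opposed* if $I<I'$, $K>K'$ and $J<J'$ elementwise, or the same holds with $U,U'$ exchanged. We show that an excess is local on at least one of two opposed boxes, with enough slack to pay for the other.

Fix an admissible pair $(F,\eta)$ with excess $g$, and let $F^-=(A^-,B^-,C^-)=F\wedge2\eta$. For a sub-box $U$, let $\lambda_U$ be the largest number for which there are functions $\alpha(i),\beta(k),\gamma(j)$ such that

$$F^-+\Delta\ge0\ \text{ on }U,\qquad\Delta=(\alpha-\beta,\ \beta-\gamma,\ \gamma-\alpha-\lambda_U-\eta).\tag{1}$$

This linear program is feasible, and it is bounded since $\Sigma\Delta=-\lambda_U-\eta$. By duality,

$$\lambda_U+\eta=\min\big(\mathbb E A^-+\mathbb E B^-+\mathbb E C^-\big).\tag{2}$$

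The minimum is over three probability distributions, on $I\times K$, $K\times J$ and $I\times J$, whose marginals agree on each shared coordinate. By (1), the function

$$g-\lambda_U=\Sigma\big((F\wedge4\eta)+\Delta\big)\tag{3}$$

is local on $U$.

Let $U,U'$ be opposed, and put $(\hat A,\hat B,\hat C)=F\wedge\eta$. For $i<i'$ and $k>k'$, the Monge inequality gives

$$A^-(i,k)+A^-(i',k')\ \ge\ \min\{A(i,k')+A(i',k),\,2\eta\}\ \ge\ \hat A(i,k')+\hat A(i',k).$$

In the same way, $B^-(k,j)+B^-(k',j')\ge\hat B(k',j)+\hat B(k,j')$ for $j<j'$.

Average these inequalities over optimal distributions in (2), taken independently for $U$ and $U'$. Every term on the right uses one coordinate from each box, so its average depends only on the marginals. Using $C^-\ge\hat C$, we obtain

$$\begin{aligned}\lambda_U+\lambda_{U'}+2\eta\ \ge\ &\mathbb E\big[\hat A(i,k')+\hat B(k',j)+\hat C(i,j)\big]\\+\ &\mathbb E\big[\hat A(i',k)+\hat B(k,j')+\hat C(i',j')\big]\ \ge\ 2\eta .\end{aligned}$$

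Here $k'$ is drawn independently of $(i,j)$, and $k$ independently of $(i',j')$. Thus $\lambda_U+\lambda_{U'}\ge0$.

Next suppose $\lambda_U=-\delta<0$. We find an excess $g_U$ on $U$, with parameter at most $2\delta$, such that $g-g_U$ is local.

If $\delta>\eta/2$, take the restriction of $g$.

If $\delta\le\eta/2$, put $F'=F+\Delta$. Then $F'\ge0$ by (1), its first two matrices are Monge, and $\Sigma F'=\Sigma F-\eta+\delta\ge\delta$. So $(F',\delta)$ is admissible. Let $g_U$ be its excess. We have

$$F'\wedge4\delta\le(F\wedge4\eta)+\Delta .$$

Indeed, at an entry with $F\le4\eta$ the right side is $F'$. At any other entry it is $2\eta+(F^-+\Delta)\ge2\eta\ge4\delta$. By (3), $g-g_U$ is local.

In both cases $22\delta-g_U$ is local, because the parameter is at most $2\delta$. We have proved the following.

**Lemma 1** *For every excess $g$ there are numbers $\lambda_U$, indexed by the sub-boxes, such that:*

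(a) *$\lambda_U+\lambda_{U'}\ge0$ if $U,U'$ are opposed;*

(b) *$g-\lambda_U$ is local on $U$;*

(c) *if $\lambda_U<0$, there is an excess $g_U$ on $U$ for which $g-g_U$ and $22|\lambda_U|-g_U$ are local on $U$.*

### 2.2 Generation of all excesses

We construct a small family $\Phi_m$ of 0/1 functions on $[m]^3$ whose nonnegative combinations include every excess. Let $m=b^r$ with $b\ge2$.

Put $\ell=\lceil132\ln b\rceil$. By the Chernoff bound, a random word in $[44]^\ell$ agrees with a given word in more than $\ell/22$ places with probability at most $e^{-\ell/132}\le1/b$. Hence a greedy search finds $b$ words, any two of which agree in at most $\ell/22$ places.

Divide $[m]^3$ into $b^3$ boxes of side $m/b$, indexed by $(u_1,u_2,u_3)\in[b]^3$. Give each box the word numbered $u_2$. A *diagonal* is the set of boxes with a given value of $(u_1+u_2,u_2+u_3)$. There are fewer than $4b^2$ diagonals. Two boxes of one diagonal are opposed and have different words.

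**Algorithm 1** Generation of $\Phi_m$

1. If $m=1$, output the constant function 1 and stop.
2. For each of the $b^3$ boxes, output the indicators of its axis-parallel lines.
3. For each diagonal, each place $e\in[\ell]$, each letter $c\in[44]$ and each $\varphi\in\Phi_{m/b}$, output the following function. It is a translate of $\varphi$ on every box of the diagonal whose word has $c$ in place $e$, and it is zero elsewhere.

We prove correctness by induction. The case $m=1$ is clear. Let $g$ be an excess and consider one diagonal.

If all its boxes have $\lambda_U\ge0$, then $g$ is local on each of them, and step 2 suffices. Otherwise Lemma 1(a) shows that one box $U$ has $\lambda_U=-\delta<0$ and every other box $U'$ has $\lambda_{U'}\ge\delta$.

By induction, $g_U$ is a nonnegative combination of translates of members of $\Phi_{m/b}$. For each place $e$, form the same combination of the functions of step 3 that belong to the letter of $U$ in that place. Average over $e$. The result is $g_U$ on $U$. On another box $U'$ it is $\theta$ times the translate of $g_U$, where $0\le\theta\le1/22$.

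On $U$, the remainder $g-g_U$ is local. On $U'$, the remainder is

$$g-\theta g_U=(g-\lambda_{U'})+(\lambda_{U'}-22\theta\delta)+\theta(22\delta-g_U),$$

which is also local. Step 2 supplies these remainders, and the induction is complete.

The size satisfies $|\Phi_m|\le3bm^2+176\ell b^2|\Phi_{m/b}|$, so

$$|\Phi_m|\le(b+1)(176\ell)^rm^2 .$$

Each point lies in the support of at most $(\ell+3)^r$ members. For large $n$ take $r=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $b=\lceil n^{1/r}\rceil$. Then $n\le m\le2^rn$, and both $b$ and $(176\ell)^r$ are $2^{O(\psi(n))}$.

Finally, let $F$ be any triple on $[n]^3$ with $A,B$ Monge and $\Sigma F\ge0$. Extend it to $[m]^3$ by repeating the last index. For large $\eta$, the pair $(F+\eta/3,\eta)$ is admissible and no entry is truncated. Its excess is therefore $\Sigma F$.

**Theorem 1** *One can construct in polynomial time a family $\Phi$ of $n^22^{O(\psi(n))}$ functions $[n]^3\to\{0,1\}$ with the following property. Every nonnegative function $A(i,k)+B(k,j)+C(i,j)$ with $A$ and $B$ Monge is a nonnegative combination of $\Phi$. At each point only $2^{O(\psi(n))}$ members of $\Phi$ are nonzero.*

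### 2.3 The linear system

We use Yao's theorem [11]. Let $W(i,j)\ge0$ be given for $0\le i\le j\le n$. Assume that $W$ is monotone under inclusion of intervals and that

$$W(i,j)+W(i',j')\le W(i,j')+W(i',j)\qquad(i\le i'\le j\le j').\tag{4}$$

The theorem states that the table

$$c(i,i)=0,\qquad c(i,j)=W(i,j)+\min_{i<k\le j}\{c(i,k-1)+c(k,j)\}\tag{5}$$

also satisfies (4).

Use the family $\Phi$ of Theorem 1 on the indices $0\le i<n$ and $1\le k,j\le n$. Consider variables $y(i,j)$ with $y(i,i)=0$, variables $z_\varphi\ge0$, and the equations

$$y(i,k-1)+y(k,j)+W(i,j)-y(i,j)=\sum_{\varphi\in\Phi}z_\varphi\,\varphi(i,k,j)\qquad(i<k\le j).\tag{6}$$

The right sides are nonnegative. Hence every solution has $y\le c$, by induction on $j-i$.

We show that there is a solution with $y=c$. Put $c(i,j)=M(i-j)^2$ for $i>j$, where $M$ is the largest entry of (5). The extended matrix is Monge. To see this, it suffices to check rows $i,i+1$ and columns $j,j+1$. For $i<j$ the inequality is Yao's theorem, for $i=j$ it reads $0\le c(i,i+1)+M$, and for $i>j$ it is convexity of the square.

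Now take $A(i,k)=c(i,k-1)$ and $B(k,j)=c(k,j)$. Take $C(i,j)=W(i,j)-c(i,j)$ for $i<j$, and $C(i,j)=0$ otherwise. Their sum is nonnegative for $i<k\le j$ by (5). At every other point $A$ or $B$ is at least $M$, so the sum is again nonnegative. Theorem 1 gives the required $z_\varphi$. Consequently

$$\max\{y(0,n)\mid(y,z)\text{ satisfies (6)}\}=c(0,n).\tag{7}$$

For BSTs, introduce $S_0=0$ and $S_k-S_{k-1}=w_k\ge0$, and put $W(i,j)=S_j-S_i$. Then $c(0,n)=\mathrm{opt}(\boldsymbol w)+S_n$. Adding the inequality $\tau+S_n\le y(0,n)$ gives a description of $Q_n$. Among the equations we keep a maximal linearly independent subset, so there are no more equations than variables.

The further equation $\tau=E(T,\boldsymbol w)$ gives $R(T)$. Moreover, $\boldsymbol x\in P_n$ if and only if $\boldsymbol w\cdot\boldsymbol x-\tau\ge0$ on $Q_n$. By Farkas' lemma, this means that the form is a combination of the rows of our system, with one nonnegative multiplier for each inequality. This describes $P_n$ with the same number of inequalities.

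**Theorem 2** *The cone $Q_n$ is the projection of a linear system, constructible in polynomial time, with $n^22^{O(\psi(n))}$ variables, constraints and nonzero coefficients. All coefficients lie in $\{0,\pm1\}$. The extension complexities of $Q_n$, of $P_n$ and of every $R(T)$ are at most $n^22^{O(\psi(n))}$.*

## 3 Lower Bound for Optimal Regions

The notation of this section is independent of section 2. For a dyadic rational $x\ge0$, let $s(x)$ be the sum of the digits in its finite binary expansion. Let $v(x)$ be the exponent of 2 in $x>0$. For integers we use

$$s(x+1)=s(x)+1-v(x+1),\qquad s(2^g-x)=g-s(x-1)\quad(1\le x\le2^g).$$

We draw a BST in an interval $[0,2^h]$. The root is placed at the midpoint, and its subtrees are drawn in the two halves. Key $k$ receives a position $x_k$, and $l_k=h-1-v(x_k)$. Put $x_0=0$ and $x_{n+1}=2^h$. *Gap* $i$ is $[x_i,x_{i+1}]$, and its length is $d_i$. In this way BSTs correspond to partitions of $[0,2^h]$ into $n+1$ dyadic intervals.

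### 3.1 A family of trees

Let $q$ be a large power of two and let $2\le r\le\log q$. Define the following powers of two:

$$N=q^r,\quad G=q^2,\quad K=q/64,\quad B=64^rN,\quad m=2B,\quad L=GNB,\quad2^h=32L,$$

$$u_t=q^t,\qquad U_t=Gu_t,\qquad\Lambda_t=4mU_t .$$

Note that $\Lambda_r=8L$. Since $h=O(\log^2q)$, for large $q$ we have

$$K>96h,\qquad G\ge16rKh.\tag{8}$$

#### 3.1.1 blocks

The gaps are grouped into blocks called *pools* and *bodies*. From left to right, the left half consists of

$$\text{pool }r-1,\ \text{body }r-1,\ \text{pool }r-2,\ \dots,\ \text{body }1,\ \text{pool }0 .$$

The right half is its mirror image. A gap in pool $t$ or body $t$ has *nominal length* $u_t$, and nominal positions are computed from these lengths. The middle key has nominal position $15L$. The left body $t$ occupies the nominal interval

$$\big[\,15L-(K+\tfrac5{16})\Lambda_t,\ \ 15L-\tfrac5{16}\Lambda_t\,\big],$$

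and the left pools fill the rest of $[0,15L]$. This determines $n$.

Since $2K\Lambda_t=\Lambda_{t+1}/32$, pool $t$ has nominal length between $\Lambda_{t+1}/4$ and $2\Lambda_{t+1}$. Hence

$$n<48\,r\,q^3(64q)^r.\tag{9}$$

The nominal ends of pool $t$ and body $t$ are multiples of $U_t$.

Gaps $2i$ and $2i+1$ form a *tile*. A tile is *short* if both gaps have their nominal length, and *long* if both have twice that length. Put $\kappa_0=q$ and $\kappa_t=q-1$ for $t\ge1$, so that

$$\sum_{j<t}\kappa_jq^j=q^t\qquad(t\ge1).\tag{10}$$

In either half, the leftmost $\kappa_tBG$ gaps of pool $t$ form its *active part*. Its nominal length is at most $\Lambda_{t+1}/8$. It has *stretch* $z$ if $zG/2$ of its tiles are long and the others are short. This adds $zU_t$ to its length. The gaps in the nominal interval $[28L,30L]$ form the *reserve*.

#### 3.1.2 trees

Let $a=\sum_{t<r}a_tq^t$ with all digits $a_t\in[q-1]$, and let $0\le b<B$ be an integer. In the tree $T(a,b)$, the left and right pools $t$ have stretches

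$$z_t=\kappa_tb+a_t,\qquad z'_t=\kappa_t(b+1)-a_t .$$

By (10) these add $GN(2b+1)$ to the total length. Long tiles in the reserve bring the total to $32L$. In each active part and in the reserve the long tiles come first. All other tiles are short.

By (10), the scales below $t\ge1$ together add $(2b+1)U_t$. Therefore pool $t$ and body $t$ begin at multiples of $U_t$ in both halves, and the reserve begins at a multiple of $U_{r-1}$. Every tile is thus a dyadic interval, and $T(a,b)$ is a BST. Its middle key is at

$$X=15L+G(Nb+a).$$

Call $b$ *good* if it is odd and, for $t=1,\dots,r-1$,

$$\lfloor16X/\Lambda_t\rfloor\equiv8\pmod{16},\qquad\lfloor X/(K\Lambda_t)\rfloor\equiv1\pmod4.\tag{11}$$

For each $t$ these conditions prescribe six binary digits of $X$. All the place values are distinct and lie strictly between $GN$ and $L$, so these are digits of $b$. Hence exactly $32N$ values of $b$ are good. Let $\mathcal T$ be the set of trees $T(a,b)$ with $b$ good.

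### 3.2 A common optimal weight

We construct a positive weight $\boldsymbol w^\circ$ for which every member of $\mathcal T$ is optimal.

#### 3.2.1 the weight

The weight is symmetric about the middle key. In the left body $t$, *marker* $\alpha$ is the key that follows the first $\alpha G$ gaps of the body, for $0\le\alpha\le4mK$. A *drop at $\alpha$* lowers the weight between marker $\alpha$ and the next key. A *rise at $\alpha$* raises it between the preceding key and marker $\alpha$.

Key 1 has weight $u_{r-1}$. In the left half the weight changes only by the steps in the table, where sizes are in units of $u_t$ and $\rho=(1-1/q)/K$. There is one tooth and one notch for each $j=0,\dots,K-1$. Coinciding steps are added.

| part | drops | rises |
|---|---|---|
| ends | $\frac14$ at $0$; $\frac34-\frac1q$ at $4mK$ | none |
| tooth $j$ | $\rho/m$ at $4mj+\alpha$ for each $m\le\alpha<2m$ | $\rho$ at $4mj+1$ |
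| notch $j$ | $\frac18$ at $4mj$ | $\frac1{16}$ at each of $4mj+m+1$, $4mj+2m+1$ |

Put $w^\circ_0=w^\circ_{n+1}=u_{r-1}$ and $\omega_i=\min(w^\circ_i,w^\circ_{i+1})$. Then $\omega_i=u_t$ for a gap of pool $t$, and $\frac58u_t\le\omega_i\le\frac78u_t$ for a gap of body $t$.

#### 3.2.2 the cost of an arbitrary tree

The search path to gap $i$ has $s(x_i)$ right turns and $s(2^h-x_{i+1})$ left turns. Their sum is $h-\log d_i$. Also, $l_k+2$ is the number of left turns to gap $k-1$ plus the number of right turns to gap $k$. Hence, up to a constant, $E(T,\boldsymbol w^\circ)$ equals

$$\sum_i\Big[-\omega_i\log d_i+(w^\circ_i-\omega_i)\,s(x_i)+(w^\circ_{i+1}-\omega_i)\,s(2^h-x_{i+1})\Big].$$

For a gap of nominal length $u$, define its *waste* by $e_i=d_i-u-\omega_i\log(d_i/u)$. If $d_i=2^ju$, then $e_i/u=2^j-1-j\omega_i/u$. Checking $j\le-1$, $j\in\{0,1\}$ and $j\ge2$ gives three facts.

- In a pool, $e_i\ge0$, with equality exactly for $d_i\in\{u,2u\}$.
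- In a body, $|d_i-u|\le8e_i$.
- For every gap, $u-8e_i\le d_i\le2u+8e_i$.

Let $e(T)=\sum_ie_i$. Since $\sum_id_i$ is constant,

$$E(T,\boldsymbol w^\circ)=\text{const}+e(T)+\sum_{t=1}^{r-1}u_t\Pi_t(T).\tag{12}$$

Here $\Pi_t\ge0$ is a sum over the steps of the two bodies $t$. In the left body, a step of table size $\Delta$ at a marker in position $x$ contributes $\Delta s(x)$ if it is a drop, and $\Delta s(2^h-x)$ if it is a rise. The right body contributes in the same way, with positions measured from the right end.

#### 3.2.3 aligned bodies

Fix $t$, and write $U=U_t$, $\Lambda=\Lambda_t$, $2^H=2^h/U$ and $2^g=2^h/\Lambda$. If each marker $\alpha$ of a body is at $(\xi+\alpha)U$ for an integer $\xi$, the body contributes

$$V(\xi)=\sum_{\text{drops}}\Delta\,s(\xi+\alpha)+\sum_{\text{rises}}\Delta\,\big(H-s(\xi+\alpha-1)\big).$$

Let $\Pi_t^*$ be the minimum of $V(\xi)+V(\xi')$ over integers $\xi,\xi'\ge0$ with

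$$2m<2^H-\xi-\xi'-8mK<6m.\tag{13}$$

The middle expression is the distance between the two bodies in units of $U$. The steps of the two bodies have total size at most $6+K/2$, so $\Pi_t^*\le Kh$.

Write $\xi=4mA+\xi_0$ with $0\le\xi_0<4m$, and write $\xi'$ similarly. With $c=\lfloor\xi/m\rfloor+4j$, notch $j$ contributes a constant plus

$$\tfrac1{16}\big(2s(c)-s(c+1)-s(c+2)\big)=\tfrac1{16}\big(2v(c+1)+v(c+2)-3\big).$$

The number $2v(c+1)+v(c+2)$ equals 1 if $4\mid c$, and is at least 2 otherwise. So the notches cost at least $K/16>6h$ more when $\xi_0\ge m$ than when $\xi_0<m$. The ends and teeth of both bodies together contribute between 0 and $6h$. Thus any pair with $\xi_0,\xi_0'<m$ is better than any pair without this property.

Suppose $\xi_0,\xi'_0<m$. Then $s(\xi+4mj)=s(A+j)+s(\xi_0)$. For $m\le\alpha<2m$, the numbers $\xi_0+\alpha$ run through all residues modulo $m$. Their quotients by $m$ are 1 or 2, and both have digit sum 1. Hence tooth $j$ contributes a constant minus $\rho s(\xi_0)$. The $K$ teeth cancel the term $(1-1/q)s(\xi_0)$ of the ends, and

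$$V(\xi)=\text{const}+\tfrac14s(A)+\big(\tfrac34-\tfrac1q\big)s(A+K).$$

Condition (13) now forces $A+A'+2K=2^g-1$. Therefore

$$s(A+K)+s(A'+K)=g,\qquad s(A)+s(A')=g+s(A)-s(A+2K)\ge g-1 .$$

It follows that a pair satisfying (13) attains $\Pi_t^*$ if

$$\xi_0<m,\qquad\xi'_0<m,\qquad A\bmod4K<2K.\tag{14}$$

Consider a tree of $\mathcal T$. Its bodies are aligned. By (10), the distance from $X$ to the nearer end of either body $t$ lies between $\frac5{16}\Lambda$ and $\frac5{16}\Lambda+BU=\frac7{16}\Lambda$. This gives (13). By (11), $X\bmod\Lambda$ lies in $[\frac8{16}\Lambda,\frac9{16}\Lambda)$. Hence $\xi_0,\xi_0'<m$ and $A+K=\lfloor X/\Lambda\rfloor$. The second condition in (11) gives $A\bmod4K<K$. Thus (14) holds. Every tree of $\mathcal T$ has $\Pi_t=\Pi_t^*$ for all $t$, and it has no waste.

#### 3.2.4 rounding

We claim that every BST $T$ satisfies

$$e(T)/r+u_t\Pi_t(T)\ge u_t\Pi_t^*.\tag{15}$$

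This is clear if $e(T)\ge rKhu_t$. Otherwise $8e(T)<U/2$ by (8). Let $\xi U$ be a multiple of $U$ nearest to marker 0 of the left body. By the second fact on waste, each marker $\alpha$ is at distance less than $U$ from $(\xi+\alpha)U$. Define $\xi'$ likewise from the right end.

The nominal distance between the bodies is $\frac52mU$. By the third fact, the actual distance lies between $\frac52mU-\frac12U$ and $5mU+\frac12U$. So $(\xi,\xi')$ satisfies (13).

If $x\ge0$ is an integer and $y\ge0$ is dyadic with $|y-x|<1$, then $s(y)\ge s(x)$. This is clear for $y\ge x$, and for $y<x$ we have $s(y)\ge s(x-1)+1\ge s(x)$. Applying this to every step gives $\Pi_t(T)\ge V(\xi)+V(\xi')\ge\Pi^*_t$, which proves (15).

Summing (15) over $t$ and using (12), we obtain the following.

**Lemma 2** *All trees of $\mathcal T$ are optimal for the strictly positive weight $\boldsymbol w^\circ$.*

### 3.3 Affine functions on the family

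We show that many functions of $(a,b)$ occur as $E(T(a,b),\boldsymbol w)-\mathrm{opt}(\boldsymbol w)$.

A function on a set of trees is *affine* if it is the restriction of an affine function of $\boldsymbol l(T)$. A *face* is the zero set of an affine function that is nonnegative on all BSTs. An affine function that is nonnegative on a face can be made nonnegative on all BSTs without changing it on the face: add a large multiple of the function defining the face. In particular, its zero set within the face is again a face. We pass to smaller faces in four steps, always keeping $\mathcal T$.

**Step 1: tiles.** The sum $\sum_k(-1)^{k+1}(l_k+1)$ adds, over all $n$ subtrees, the number of odd keys minus the number of even keys. So it is at most $n$. Equality means that the key range of every subtree begins and ends with an odd key. Equivalently, all odd keys are leaves. Restrict to this face.

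The two gaps beside an odd key $k$ now have length $2^{h-1-l_k}$. Thus $e(T)$ is affine, and we restrict to $e(T)=0$. Every tile is then short or long, and the indicator that a given tile is long is affine. Restrict to the trees in which all tiles outside the active parts and the reserve are short.

These trees have stretches $z_t,z_t'\in[0,\kappa_tB]$. Let $X$ be the position of the middle key and put

$$Z=\sum_tq^t(z_t+z_t')\in[0,2NB].$$

**Step 2: reading positions.** Take $M$ consecutive tiles that are short throughout the face and have a common length $y$, where $M$ is a power of two. Let $x$ be their starting position. The numbers $v(x/y+i)$, $i\in[M]$, are affine, since they are given by the levels of the keys at the right ends of the tiles. Their sum is at least $M-1$, with equality exactly when $\lfloor x/(My)\rfloor$ is even.

On the face of equality, these numbers form the cyclic shift by $x/y$ of the function

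$$i\mapsto\sum_{j=1}^{\log M}[\,2^j\text{ divides }i\,]\qquad\text{on }\mathbb Z/M\mathbb Z .$$

Each summand has nonnegative Fourier coefficients, and the last has only positive ones. The $M$ shifts are therefore linearly independent. So on this face *every* function of $x\bmod My$ is affine.

We apply this to three kinds of runs.

- The first $mG/2$ tiles of the left body $t$. Here $My=mU_t$, and the parity condition holds on $\mathcal T$ by (14).
- The $GN/2$ tiles before the middle key. Here $My=GN$, and on $\mathcal T$ the quotient is $15B+b-1$, which is even.
- The tiles in the nominal interval $[17L,21L]$. Here $My=4L$ and $x=17L+GZ\le19L$, so the quotient is 4.

We may now restrict to the trees in which each left body $t$ begins at a multiple of $U_t$ and $X$ is a multiple of $G$. Then $\sum_{j\ge t}z_jq^j$ is a multiple of $q^t$ for every $t$, so all $z_t$ are integers.

Put $a=\big(\sum_tz_tq^t\big)\bmod N$. All functions of $a$ and all functions of $Z$ are affine. Restrict to the trees for which all base-$q$ digits $a_t$ are nonzero and $Z=N(2b+1)$ for an integer $b$. Then $0\le b<B$, and all functions of $b$ are affine.

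**Step 3: the same $b$ at all scales.** Let $\chi_1,\chi_2,\dots$ indicate the long tiles of an active part with stretch $z$. For a convex function $\theta$, the affine function

$$\hat\theta=\theta(0)+\sum_i\chi_i\big(\theta(2i/G)-\theta(2(i-1)/G)\big)$$

satisfies $\hat\theta\ge\theta(z)$. Equality holds if the long tiles come first. For strictly convex $\theta$ it holds only then.

Take $\theta_t(z)=\max_{c\in\mathbb Z}\{cz-\kappa_tc(c+1)/2\}$. An integer $c$ attains this maximum exactly when $\kappa_tc\le z\le\kappa_t(c+1)$. Write $\hat\theta_t,\hat\theta'_t$ for the affine functions of the left and right pools $t$. Choosing $c=b$ and using (10), we get

$$\sum_tq^t(\hat\theta_t+\hat\theta_t')\ \ge\ \sum_tq^t\big(\theta_t(z_t)+\theta_t(z_t')\big)\ \ge\ bZ-Nb(b+1).$$

Both ends are affine, and they agree on $\mathcal T$. Restrict to the face where they agree.

There $\sigma_t=z_t-\kappa_tb$ is an integer in $[0,\kappa_t]$, and $\sum_t\sigma_tq^t\equiv a\pmod N$. Since $a_0\ne0$, we have $\sigma_0\ne q$. Thus all $\sigma_t$ are base-$q$ digits, and $z_t=\kappa_tb+a_t$.

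**Step 4: reading $b$ together with one digit.** On the present face, $bz_t=\hat\theta_t+\kappa_tb(b+1)/2$ is affine. Hence so is

$$z_t^2=a_t^2+2\kappa_t\,bz_t-\kappa_t^2b^2 .$$

Apply $\hat\theta\ge\theta(z)$ with $\theta(z)=z^2$ to each left pool, and restrict to equality. Now the long tiles come first, so the $\chi_i$ are the threshold functions of $z_t$. Every function of $z_t$ is therefore affine. Since $1\le a_t\le\kappa_t$, the number $z_t$ determines $(a_t,b)$.

Consider now a function

$$F(a,b)=f(a)+\sum_{t<r}f_t(a_t,b)\tag{16}$$

that is nonnegative for all $a$ with nonzero digits and all $0\le b<B$. It is affine and nonnegative on our final face. Extend it to an affine function that is nonnegative on all BSTs, and add a large multiple of $E(T,\boldsymbol w^\circ)-\mathrm{opt}(\boldsymbol w^\circ)$. The coefficient vector $\boldsymbol w$ becomes positive, and by Lemma 2 the values on $\mathcal T$ do not change. If the function vanishes at some tree, its constant term must be $-\mathrm{opt}(\boldsymbol w)$.

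**Lemma 3** *Let $F$ be a nonnegative function of the form (16) that vanishes at some member of $\mathcal T$. Then there is $\boldsymbol w>\boldsymbol 0$ such that $E(T(a,b),\boldsymbol w)-\mathrm{opt}(\boldsymbol w)=F(a,b)$ on $\mathcal T$.*

### 3.4 Counting inequalities

Put $p=q/2$ and $k=2\log p$. A uniformly random bipartite graph $\Gamma\subseteq[p]\times[p]$ has at least $p^2/2$ edges with probability at least $1/2$. Its expected number of complete $k\times k$ subgraphs is at most $(p^k/k!)^22^{-k^2}<1/2$. Fix a graph with at least $p^2/2$ edges and no such subgraph.

For words $x,y\in[p]^d$, let $\delta(x,y)$ be the number of places $t$ with $(x_t,y_t)\notin\Gamma$, and put

$$M(x,y)=(\delta(x,y)-1)^2 .$$

Following [3], call a set $S$ of pairs with $\delta=0$ *valid* if $\delta(x,y')\ne1$ for all $(x,y),(x',y')\in S$. We show $|S|\le(2pk)^d$ by induction. The case $d=0$ is trivial.

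For each of the $2p$ vertices $\nu$ of $\Gamma$, take the members of $S$ whose last edge $(x_d,y_d)$ contains $\nu$, and delete their last place. The resulting set $S_\nu$ is valid, because crossing two edges through $\nu$ gives an edge again.

Now fix the first $d-1$ places of both words. Let $I$ and $J$ be the sets of left and right ends of the last edges that occur with this prefix. Validity forces $I\times J\subseteq\Gamma$. So there are at most $|I||J|\le k(|I|+|J|)$ such edges, while the prefix belongs to $|I|+|J|$ of the sets $S_\nu$. Thus $|S|\le k\sum_\nu|S_\nu|\le(2pk)^d$.

Suppose that $M$ is a sum of nonnegative matrices of rank one. The pairs with $\delta=0$ in the support of one summand form a valid set, and all $|\Gamma|^d$ such pairs must be covered. For $d=2r$, the number of summands is therefore at least

$$\Big(\frac p{4k}\Big)^{2r}\ge\frac{N^2}{(16\log q)^{2r}}.\tag{17}$$

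We realize $M$ by trees. Assign distinct good values of $b$ to the words of $[p]^r$, and let $b^*$ be an unassigned good value. For $x\in[p]^{2r}$, let $T_x=T(a,b)$, where the digits of $a$ are the first half of $x$ and $b$ is assigned to the second half. Put $T^*=T(N-1,b^*)$.

Fix $y\in[p]^{2r}$. Let $\alpha_t(a_t)=1$ if $a_t\le p$ and $a_t$ forms a non-edge with the corresponding letter in the first half of $y$. Otherwise let $\alpha_t(a_t)=0$. Put $\alpha(a)=\sum_t\alpha_t(a_t)$. If $b$ is assigned to a word, let $\beta(b)$ count the non-edges between that word and the second half of $y$. Otherwise let $\beta(b)=1$. The function

$$(\alpha+\beta-1)^2=\alpha(a)^2+(\beta(b)-1)^2+2\sum_t\alpha_t(a_t)(\beta(b)-1)$$

has the form (16) and vanishes at $T^*$. Lemma 3 gives $\boldsymbol w^y\in R(T^*)$ with

$$M(x,y)=E(T_x,\boldsymbol w^y)-\mathrm{opt}(\boldsymbol w^y)=\big(\boldsymbol l(T_x)-\boldsymbol l(T^*)\big)\cdot\boldsymbol w^y.\tag{18}$$

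We finish with the argument of Yannakakis [10]. Let $P$ be the projection of a system with $e$ inequalities. By Farkas' lemma, an affine function that is nonnegative on $P$ is a nonnegative combination of the $e$ slacks and the constant 1. Hence any matrix of values of such functions at points of $P$ is a sum of at most $e+1$ nonnegative matrices of rank one.

By (18), $M$ is such a matrix for $P_n$ and $\mathrm{conv}(\mathcal L_n)$, with the points $\boldsymbol l(T_x)$. It is also such a matrix for $R(T^*)$, with the points $\boldsymbol w^y$, and for $Q_n$, with the points $(\boldsymbol w^y,\mathrm{opt}(\boldsymbol w^y))$. So (17) bounds $\mathrm{xc}+1$ from below for all four polyhedra.

Identity (18) carries over to any larger number of keys. Append one key at a time, make it the root of all our trees, and give it so large a weight that it is the root of every optimal tree (compare [7, Section 3.1]).

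Given a large $n$, take $q=2^{\lceil\psi(n)\rceil}$ and the largest $r$ for which the right side of (9) is at most $n$. Then $2\le r\le\psi(n)/\log\log n\le\log q$. Maximality of $r$ gives $N\ge n2^{-O(\psi(n))}$, and $(16\log q)^{2r}=2^{O(\psi(n))}$.

**Theorem 3** *For every sufficiently large $n$ there is a BST $T^*$ on $n$ keys with $\mathrm{xc}(R(T^*))\ge n^22^{-O(\psi(n))}$. The same lower bound holds for $P_n$, $Q_n$ and $\mathrm{conv}(\mathcal L_n)$.*

Together with Theorem 2, this determines the exponent.

**Corollary 1** *Each of $\mathrm{xc}(P_n)$, $\mathrm{xc}(Q_n)$ and $\max_T\mathrm{xc}(R(T))$ is $n^{2\pm o(1)}$.*

## 4 Relation with Adjacency and the Knuth–Yao Speedup

### 4.1 Adjacency

Onishi and Hoshi [7] asked for a condition under which two optimal regions are adjacent. Adding the equations $\tau=E(T,\boldsymbol w)=E(T',\boldsymbol w)$ to the system of section 2.3 describes $R(T)\cap R(T')$. The regions are adjacent exactly when this set has dimension $n-1$. This is a linear programming criterion, not a combinatorial one. The same argument applies to any number of trees.

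**Corollary 2** *Every intersection of optimal regions has extension complexity at most $n^22^{O(\psi(n))}$.*

### 4.2 General recurrences

The proof of (7) used only Yao's hypotheses, and the family $\Phi$ does not depend on $W$.

**Corollary 3** *For each $n$ there is one linear program with $n^22^{O(\psi(n))}$ variables and inequalities, in which $W$ appears only in the right-hand side, with the following property. Its value is $c(0,n)$ of (5) for every nonnegative monotone $W$ satisfying (4).*

[**Remark**] This includes Knuth's model with weights on unsuccessful searches. Theorem 1 also applies directly to the $(\min,+)$ product. The cone of triples of $n\times n$ matrices with $A,B$ Monge and $C(i,j)\le\min_k\{A(i,k)+B(k,j)\}$ has extension complexity at most $n^22^{O(\psi(n))}$, although its definition has more than $n^3$ inequalities.

## 5 Conclusion

For nonnegative weights, all optimal regions of BSTs are described at once by $n^{2+o(1)}$ linear inequalities, and a single region may already need $n^{2-o(1)}$. Thus the smallest exact linear description has the same exponent as Knuth's algorithm.

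Two questions remain. Our bounds differ by a factor $2^{O(\psi(n))}$, and we do not know whether $\mathrm{xc}(P_n)=\Theta(n^2)$. For the polytope $\mathrm{conv}(\mathcal L_n)$, which corresponds to weights of arbitrary sign, Yao's hypotheses fail and our upper bound does not apply. Its extension complexity lies between $n^{2-o(1)}$ and $O(n^3)$.
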